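# Singular Sets, Traces and Approximate Subdifferentials of Minimizers of Smooth Polyconvex Integrals

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how irregular the Lipschitz minimizers of smooth, autonomous, strongly polyconvex integrals on $\mathbb R^n$, $n\ge2$, can be if many components are allowed. Let $E$ be a nonempty closed null set whose complement satisfies the Hardy inequality $\int|\varphi|\le C\int \operatorname{dist}(\cdot,E)|\nabla\varphi|$. A single integrand, depending only on $n$ and $C$, has for every such $E$ and every 1-Lipschitz function on $E$ a minimizer whose singular set is exactly $E$ and whose first component extends that function. Among closed null sets, the Hardy inequality characterizes the zero sets of minimizers whose norm is comparable to the distance from the set. Finally, every nonempty compact subset of $\mathbb R^p$, $p\ge2$, is homeomorphic to the approximate subdifferential of a component of a minimizer on $\mathbb R^{p+2}$, for an integrand depending on the set.

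*Key Words:* Approximate subdifferential, topological properties, polyconvexity, singular set, Hardy inequality.

## 1 Introduction

Henrion [7] proved that every nonempty compact subset of $\mathbb R^p$ is homeomorphic to the approximate subdifferential of a Lipschitz function. He lifted the set to an ellipsoid, where each of its points is exposed by a linear function. Related realization theorems are given in [8] and [2]. All these functions are built for the purpose. For optimization it matters whether the *solutions* of smooth and well-behaved problems can be equally irregular.

We consider minimizers of $\int F(Du)\,dx$ with $F$ smooth and strongly polyconvex. Scalar minimizers are smooth. Vector-valued ones are smooth outside a closed null set (Evans [4]). This singular set is uniformly porous if the minimizer is Lipschitz (Kristensen and Mingione [11]), and its dimension is less than $n$ in general [3]. Singular examples for convex integrands need $n\ge3$; see [16], [13]. The closest earlier result is due to Guerra and Tione [6], who recently found a minimizer $\mathbb R^2\to\mathbb R^6$ with one singular point.

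This paper prescribes both the singular set and the behaviour on it. The set may be any nonempty closed null set satisfying the Hardy inequality (1) below, and the first component may be any 1-Lipschitz function on it. The integrand depends only on $n$ and the Hardy constant (Theorem 3.1). In particular, *all* 1-Lipschitz functions on a hyperplane are restrictions of minimizers of *one* integral. The Hardy inequality is also necessary if the norm of the minimizer is to be comparable to the distance from the set (Theorem 3.2). Theorem 3.3 shows that all of Henrion's topological types occur for components of minimizers, with an integrand depending on the type. The number of components is large, and we do not estimate it.

The central step is a version of Henrion's lifting in which $2\times2$ minors replace linear functions. As in [16], [13], [6], the integrand is built around the range of the gradient, and as in [6] it vanishes there. Iwaniec, Verchota and Vogel [9] discovered that a sum of Jacobians can stay positive up to a line on which the mapping vanishes. We also use a distance function in the style of Loewner and Nirenberg [12], and the pinning of transition layers in bistable equations (compare [1]).

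## 2 Basic Definitions and Properties

Throughout, $n\ge2$. For a nonempty closed null set $E\subset\mathbb R^n$ we write $\Omega=\mathbb R^n\setminus E$ and $d=\operatorname{dist}(\cdot,E)$. The list of all $2\times2$ minors of $A\in\mathbb R^{m\times n}$ is denoted by $M(A)$. A linear combination of these minors is called a *null form*.

*Definition 2.1 (approximate subdifferential):* For a Lipschitz function $f$ put
$$\partial^-f(x)=\Big\{v \;\Big|\; \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle v,h\rangle}{|h|}\ge0\Big\},\qquad \partial_af(x)=\limsup_{x'\to x}\partial^-f(x').$$

*Definition 2.2 (regular integrand, minimizer):* We call a function on $\mathbb R^{m\times n}$ *polyconvex* if it is a finite convex function of $(A,M(A))$. A function $F\in C^\infty(\mathbb R^{m\times n})$ is a *regular integrand* if $F-\varepsilon|\cdot|^2$ is polyconvex for some $\varepsilon>0$ and $F(A)=c_1|A|^2-c_2$ outside a compact set. A *minimizer* is a Lipschitz mapping $u:\mathbb R^n\to\mathbb R^m$ with
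$$\int\big(F(Du+Dv)-F(Du)\big)\ge0$$
for all compactly supported $v\in W^{1,2}$. Its *singular set* consists of the points having no neighbourhood in which $u$ is $C^1$.

*Definition 2.3 (Hardy set):* A nonempty closed null set $E$ is a *Hardy set with constant $C$* if
$$\int|\varphi|\le C\int d\,|\nabla\varphi|\qquad\forall\varphi\in C_c^\infty(\Omega).\tag{1}$$

*Example 2.1 (compare [10]):* Let $0<\kappa\le1$. Suppose that from each $x\in\Omega$ there starts an infinite curve $\gamma$, parametrized by arc length, with $d(\gamma(t))\ge\kappa t$. Then (1) holds with $C=C(n,\kappa)$.

Indeed, integrate $\nabla\varphi$ along the curves $\gamma(t)+\kappa tv/2$ and average over $|v|\le1$. A point $y$ reached at time $t$ satisfies $|x-y|/2\le t\le2d(y)/\kappa$. Hence
$$|\varphi(x)|\le c\int_{|x-y|\le4d(y)/\kappa}|\nabla\varphi(y)|\,|x-y|^{1-n}dy,$$
and integration in $x$ gives (1).

For closed subsets of a Lipschitz graph one may take vertical rays as the curves. The condition also holds for closed subsets of the $n$-fold product of a middle-interval Cantor set. There one leaves the slightly enlarged cubes of the construction, one generation after the other.

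*Definition 2.4 (rigid pair):* Let $P$ be a submanifold of a Euclidean space, $J\subset P$ compact and $\Phi:P\to\mathbb R^{m\times n}$ smooth. A probability measure $\nu$ on $J$ is *balanced* if $\int M(\Phi)\,d\nu=M(\int\Phi\,d\nu)$. The pair $(\Phi,J)$ is *rigid* if the following hold.

**(R1)** For each $\xi_0\in J$ there is a null form $q$ with $q(\Phi(\xi)-\Phi(\xi_0))\ge|\xi-\xi_0|^2$ for all $\xi\in J$ and all $\xi\in P$ near $\xi_0$.

**(R2)** Every balanced measure is a Dirac measure.

We shall use the following facts.

1. If $F\ge0$, $u$ is Lipschitz and $F(Du)=0$ a.e., then $u$ is a minimizer.
2. Rigidity is preserved when smooth rows are added to $\Phi$. It is also preserved under products, that is, when finitely many matrices $\Phi_i(\xi_i)$ are stacked and $J=\prod J_i$.
3. Let $v$ be smooth with bounded gradient on $\Omega$, and let $|v-f|\le cd$ for a Lipschitz function $f$ on $\mathbb R^n$. Then $v$, extended by $f$ on $E$, is Lipschitz.
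4. Consider a scalar equation $\mathcal L\psi=N(x,\psi)$ on $\Omega$, with $\mathcal L$ linear and elliptic of second order and with smooth data. Given a smooth supersolution and a nonempty family of $C^{1,1}_{loc}$ subsolutions below it, there is a smooth solution below the supersolution and above all the subsolutions. This follows by monotone iteration from above [14] on a smooth exhaustion of $\Omega$, together with interior estimates [5].

A smooth function $v$ on $\Omega$ has *weight $k$* if $|D^jv|\le c_jd^{k-j}$ for all $j\ge0$. The constants $c_j$ must be independent of $E$ and of the function prescribed on $E$. Weights of solutions of elliptic equations will be obtained from interior estimates on the balls $B(x,d(x)/2)$.

## 3 Results

The first lemma passes from rigid pairs to integrands.

*Lemma 3.1: Let $(\Phi,J)$ satisfy* **(R1)** *and put $K=\Phi(J)$.*

1. *There is an open set $U\supset K$ such that every balanced $\nu$ with $\int\Phi\,d\nu\in U$ is a Dirac measure.*
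2. *If $(\Phi,J)$ is rigid, there is a regular integrand $F\ge0$ vanishing on $K$.*

*Proof:*

ad 1.: By (R1), $\Phi$ is injective on $J$ and an immersion at the points of $J$. So it embeds a neighbourhood of $J$ as a submanifold. The squared distance $\Theta$ to this submanifold is smooth near $K$.

At $A_0\in K$, the Hessian of $\Theta$ is twice the normal projection, and the null form of (R1) is positive definite on the tangent space. For a small positive multiple $q$ of that form, $\Theta+q$ therefore has a positive definite Hessian at $A_0$. Hence, for some $\varepsilon>0$,
$$\Theta(B)\ge\Theta(A)+D\Theta(A)(B-A)-q(B-A)+2\varepsilon|B-A|^2\tag{2}$$
for all $A,B$ in an open ball around $A_0$.

If $A=A_0$ and $B\in K$ lies outside this ball, then $\Theta(B)=\Theta(A)=0$, $D\Theta(A)=0$, and $q(B-A)$ is bounded below by a positive constant. After decreasing $\varepsilon$, (2) thus holds for $A$ near $A_0$ and all $B$ near $K$. By compactness there are a bounded neighbourhood $U_1$ of $K$, one $\varepsilon$ and finitely many null forms such that, for each $A\in U_1$, one of the forms gives (2) for all $B\in U_1$.

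Let $F_1(B)$, $B\in\mathbb R^{m\times n}$, be the supremum over $A\in U_1$ of the right-hand side of (2). Then $F_1=\Theta$ on $U_1$, $F_1$ grows at most quadratically, and $F_1-2\varepsilon|\cdot|^2$ is polyconvex. The mollifications $F_\delta$ of $F_1$ have the last two properties too, since $M(B-Z)$ is affine in $(B,M(B))$ for fixed $Z$.

Take $\chi\in C_c^\infty(U_1)$ equal to 1 on an open set $U\supset K$, and put $F_0=F_\delta+\chi(F_1-F_\delta)$. For small $\delta$ the second term is small in $C^2$. Thus $F_0$ is smooth, $F_0-\varepsilon|\cdot|^2$ is polyconvex, and $F_0=\Theta\ge0$ on $U$. If $\nu$ is balanced with mean $\bar A\in U$, Jensen's inequality gives
$$0\le F_0(\bar A)\le-\varepsilon\int|\Phi-\bar A|^2d\nu.$$
So $\nu$ is a Dirac measure.

ad 2.: Let $K$ lie in the open ball $B(0,R)$. For $A\notin K$, (R2) shows that $(A,M(A))$ is not in the convex hull of $\{(B,M(B))\mid B\in K\}$. Hence some affine function of $(B,M(B))$ is negative on $K$ and positive at $A$. Choose finitely many such functions $\ell_i$ whose positivity sets cover $\bar B(0,R)\setminus U$. Consider the functions
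$$F_0,\qquad \ell_i+\varepsilon'|\cdot|^2,\qquad c_1(|\cdot|^2-R^2).$$
Here $\varepsilon'>0$ is so small that all but $F_0$ are negative on $K$, and $c_1$ is so large that the last function dominates at infinity. The maximum of these functions is nonnegative everywhere.

Mollify the function $\max_jt_j$ with an even kernel of small support. The result is smooth, convex, nondecreasing and not less than the maximum. It commutes with adding the same number to all $t_j$. It equals $t_j$ wherever $t_j$ exceeds the other variables by a small fixed amount. Applied to the functions above, it yields $F$. □

Next we attach to $E$ a distance function that solves an autonomous equation.

*Lemma 3.2: There is a function $\rho$ of weight 1 with $c(n)d\le\rho\le d$ and*
$$\rho\Delta\rho=(n+1)|\nabla\rho|^2-2.\tag{3}$$

*Proof:* The functions $|x-e|^{-n}$, $e\in E$, solve $\Delta U=2nU^{1+2/n}$ in $\Omega$. If $d_*$ is the regularized distance of [15, Chapter VI], then $Ld_*^{-n}$ is a supersolution above them for large $L=L(n)$. Fact 4 gives a solution $U$ with $d^{-n}\le U\le c'd^{-n}$. Put $\rho=U^{-1/n}$. □

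We now record the position of a point, relative to the scale $\rho$, in a compact manifold. Fix a cocompact lattice $\Gamma\subset SL_2(\mathbb R)$ and put
$$G=(\Gamma\backslash SL_2(\mathbb R))^n,\qquad \pi(t,r)=r^{-1/2}\begin{pmatrix}r&t\\0&1\end{pmatrix},\qquad g(x)=\big(\Gamma\pi(x_j,\rho(x))\big)_{j=1}^n .$$
We embed $G$ in a Euclidean space. Let $Y_j$ generate right translation by $\pi(t,1)$ in the $j$-th factor. Let $Z$ generate right translation by $\pi(0,e^t)$ in all factors. Since $\pi(t,r)\pi(t',r')=\pi(t+rt',rr')$, we have
$$\rho\,\partial_jg=Y_j(g)+\partial_j\rho\,Z(g).\tag{4}$$
In particular, $g$ has weight 0.

Near $g_0\in G$, write the $j$-th factor as $g_0^jk_j\pi(t_j,r_j)$ with $k_j\in SO(2)$ near the identity. The functions $y_j=t_j/r_j$ and $\iota=1/r_1$ satisfy $y(g_0)=0$, $\iota(g_0)=1$ and
$$Y_iy_j=\delta_{ij},\qquad Zy=-y,\qquad Y_i\iota=0,\qquad Z\iota=-\iota.\tag{5}$$
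By (4), $\rho\,y(g)-x$ and $\rho\,\iota(g)$ are locally constant where $g$ is near $g_0$.

The following lemma stores an arbitrary function, up to a small error, in a solution of a fixed elliptic system.

*Lemma 3.3: Given $L,\varepsilon>0$, there are $l\in\mathbb N$ and smooth mappings $N_0:G\times\mathbb R^l\to\mathbb R^l$ and $\Pi:G\times\mathbb R^l\to\mathbb R$ with the following property. For every $E$ and every $h\in C^1(\Omega)$ with $|h|+\rho|\nabla h|\le L$ there is $\psi:\Omega\to\mathbb R^l$ of weight 0 such that*
$$\rho^2\Delta\psi=N_0(g,\psi),\qquad|\Pi(g,\psi)-h|\le2\varepsilon .$$

*Proof:* Cover $G$ by finitely many open sets $O_\alpha$, each carrying functions as in (5) with $|y|,|\iota-1|\le\delta_0\le1/2$. On a component of $g^{-1}(O_\alpha)$, both $\rho\iota$ and $\rho y-x$ are constant. The component therefore has diameter at most $4\delta_0\rho\iota$. For small $\delta_0$, $h$ oscillates by at most $\varepsilon$ on it.

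Take a subordinate partition of unity $\omega_\alpha$. Take $\chi_\alpha,\chi_\alpha'\in C_c^\infty(O_\alpha)$ with values in $[0,1]$, such that $\chi_\alpha=1$ near $\operatorname{supp}\omega_\alpha$ and $\chi'_\alpha=1$ on $\operatorname{supp}\chi_\alpha$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $(-\infty,1/2]$ and $\vartheta=1$ on $[1,\infty)$.

Fix $\alpha$, omit it from the notation, and let $\Omega'$ be any union of components of $g^{-1}(O)$. We claim that, for suitable fixed constants $\Lambda$ and $\Lambda'$, the equation
$$\rho^2\Delta\psi=\Lambda\big(\psi-\Lambda'\chi(g)\vartheta(\psi)\big)\tag{6}$$
has a solution with values in $[0,2\Lambda']$ such that $\psi\le1/2$ outside $\Omega'$ and $\psi\ge1$ on $\Omega'\cap g^{-1}(\operatorname{supp}\omega)$.

For $\kappa\ge1$ put $\bar\psi=\frac12e^{\kappa\chi'(g)}$ on $\Omega'$ and $\bar\psi=\frac12$ elsewhere. This function is smooth, and $\rho^2\Delta\bar\psi\le c_0\kappa^2\bar\psi$ with a fixed $c_0>0$. Set $\Lambda=2c_0\kappa^2$ and $\Lambda'=e^\kappa/4$. Wherever $\chi(g)\vartheta(\bar\psi)\ne0$ we have $\bar\psi=2\Lambda'$. So $\bar\psi$ is a supersolution.

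Now let $x_0\in\Omega'$ with $g(x_0)\in\operatorname{supp}\omega$. There is a fixed $\delta\in(0,1)$ such that $\chi(g)=1$ and $\rho(x_0)/2\le\rho\le2\rho(x_0)$ on $B(x_0,r)$, where $r=\delta\rho(x_0)$. This ball lies in $\Omega'$. Put $t=1-|x-x_0|^2/r^2$ and $\underline\psi=\Lambda t_+^2$. In the ball,
$$\Delta\underline\psi=\Lambda r^{-2}\big(8(1-t)-4nt\big).$$
Choose $\kappa$ so large that $\Lambda\ge(n+2)^2$ and $\Lambda'\ge\Lambda+16n\delta^{-2}$.

- Where $0<\underline\psi\le1$, we have $t\le1/(n+2)$, and hence $\rho^2\Delta\underline\psi\ge\Lambda\ge\Lambda\underline\psi$.
- Where $\underline\psi\ge1$, we have $\rho^2\Delta\underline\psi\ge-16n\delta^{-2}\Lambda\ge\Lambda(\underline\psi-\Lambda')$.

Thus $\underline\psi$ is a subsolution below $\bar\psi$, and so is 0. Fact 4 proves the claim.

Finally fix an integer $j_0\ge L/\varepsilon$. For $-j_0<j\le j_0$, let $\psi_{\alpha j}$ be the solution for the union of those components of $g^{-1}(O_\alpha)$ on which $\sup h\ge j\varepsilon$. Put
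$$\Pi(g,\psi)=\sum_\alpha\omega_\alpha(g)\,\varepsilon\Big(-j_0+\sum_j\vartheta(\psi_{\alpha j})\Big).$$
If $\omega_\alpha(g(x))\ne0$, its factor is within $\varepsilon$ of the supremum of $h$ over the component containing $x$. It is therefore within $2\varepsilon$ of $h(x)$. □

We come to the lifting. Fix $k\ge2n$, $R>0$ and a smooth mapping $N:S\to\mathbb R^k$, where $S=G\times\mathbb R^k\times\mathbb R^{k\times n}$. A *configuration* consists of a nonempty closed null set $E$, a smooth function $0<\rho\le d$ on $\Omega$, and a smooth mapping $z=(a,b,\dots):\Omega\to\mathbb R^k$, with $a,b\in\mathbb R^n$, such that
$$a=\nabla\rho,\quad \operatorname{div}(\rho b)\ge1,\quad\rho^2\Delta z=N(g,z,\rho Dz),\quad|z|+\rho|Dz|+\rho^2|D^2z|\le R.\tag{7}$$
Put $s=(g,z,\zeta)$ with $\zeta=\rho Dz$. Put $\xi=(s,H)$, where $H^l$ is the trace-free part of $\rho^2D^2z^l$. Then $\xi$ takes values in the product $P$ of $S$ with $k$ copies of the space of symmetric trace-free matrices. Let $J\subset P$ be the closure of the set of all values $\xi(x)$ in all configurations. This set is compact.

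*Lemma 3.4: There is a rigid pair $(\Phi,J)$ with the following property. For every configuration there is a Lipschitz mapping $u$ which vanishes on $E$, is smooth on $\Omega$, has $\rho$ as a component, and satisfies $Du=\Phi(\xi)$ on $\Omega$. It is not differentiable at any point of $E$.*

*Proof:* Define derivations $V_j:C^\infty(S)\to C^\infty(P)$ by
$$V_jg=Y_j+a_jZ,\qquad V_jz=\zeta_j,\qquad V_j\zeta^l_i=a_j\zeta_i^l+H^l_{ij}+\delta_{ij}N^l/n.$$
Put $V=(V_1,\dots,V_n)$ and $\mathcal D\varphi=\varphi a+V\varphi$. In every configuration,
$$\nabla\big(\rho\,\varphi(s)\big)=\mathcal D\varphi(\xi).$$
We shall take $u=(\rho\varphi_i(s))_i$ and let $\Phi$ have the rows $\mathcal D\varphi_i$, for a finite family of functions $\varphi_i$ which includes the constant 1. By fact 3, $u$ is Lipschitz.

The divergence theorem for the Lipschitz field $\rho b$ gives $\sup_{B(e,r)}\rho\ge cr$ for $e\in E$. Since $\rho$ attains its minimum at $e$, it is not differentiable there. It remains to choose the family so that $(\Phi,J)$ is rigid.

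Note that $\mathcal D\varphi$ does not depend on $H$ if $\varphi$ depends only on $(g,z)$. By (5), the matrix $\mathcal Dy$ is the identity wherever $g$ is near $g_0$.

1) *A normalized flux.* Fix $\xi_0=(s_0,H_0)\in J$. Let $y$ be as in (5) at the $G$-component $g_0$ of $s_0$, extended smoothly to $G$. Write $O_j$ for terms of order $|s-s_0|^j$, uniformly for bounded $H$.

For a finite list of triples $(\varphi,\psi,T)$, with $\varphi,\psi\in C^\infty(S)$ and $T$ a constant antisymmetric matrix, put
$$Q=\sum\langle\mathcal D\varphi,T\mathcal D\psi\rangle,\qquad W=\tfrac12\sum(\varphi\,T\mathcal D\psi-\psi\,T\mathcal D\varphi).$$
Then $Q$ is a null form in the rows $\mathcal D\varphi,\mathcal D\psi$. In every configuration, $Q$ is the divergence of $\rho\sum\varphi\,T\mathcal D\psi$. We construct a list such that all $\varphi$ and $\psi$ vanish at $s_0$ and
$$Q\ge1\text{ on }J,\qquad W=\lambda y+O_2\quad\text{with }\lambda>0.\tag{8}$$

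Let $A=\mathcal Db(s_0)$, $\lambda=\operatorname{tr}A/n\ge1/n$, and
$$v=\frac{b-Ay}{n-1}+\frac{(A-\lambda I)y}{n},\qquad e=(\mathcal Dv)y+(\operatorname{tr}\mathcal Dy)v-(\mathcal Dy)v-(\operatorname{tr}\mathcal Dv)y.$$
In a configuration, $\rho e$ is the row-wise divergence of the antisymmetric matrix $\rho^2(v\otimes y-y\otimes v)$. Hence $\operatorname{div}(\rho e)=0$. Near $s_0$ we have $\mathcal Dy=I$ and $\mathcal Dv=(A-\lambda I)/n+O_1$, which gives $e=b-\lambda y+O_2$. So $\tilde b=b-e$ is a smooth function on $S$ with
$$\tilde b=\lambda y+O_2,\qquad \operatorname{div}(\rho\tilde b)\ge1 .$$

Let $T_{ij}=e_i\otimes e_j-e_j\otimes e_i$. Begin the list with the triples $(\lambda y_i/(n-1),\,y_j,\,T_{ij})$, $i\ne j$. Near $s_0$ they contribute $\lambda y$ both to $\sum\varphi\,T\mathcal D\psi$ and to $W$. Let $b'$ be $\tilde b$ minus their contribution to $\sum\varphi\,T\mathcal D\psi$. Then $b'$ is a smooth function on $S$, and $b'=O_2$.

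By (5) and a cut-off, there are a finite partition of unity $\omega_\alpha$ on $G$ and mappings $y^\alpha:G\to\mathbb R^n$ with $y^\alpha(g_0)=0$ and $\mathcal Dy^\alpha=I$ over $\operatorname{supp}\omega_\alpha$. Add the triples $(\omega_\alpha b_i'/(n-1),\,y_j^\alpha,\,T_{ij})$, $i\ne j$. They contribute $b'$ to $\sum\varphi\,T\mathcal D\psi$ and $O_2$ to $W$. The full sum is now $\tilde b$, and (8) follows.

2) *Exposing $\xi_0$.* For $\eta,\delta\in(0,1)$ put
$$\beta=|y|^2+\eta|s-s_0|^2,\qquad\sigma=\frac{(y,\sqrt\eta\,(s-s_0))}{\sqrt{\delta^2+\beta}},\qquad\theta=|\sigma|^2=\frac\beta{\delta^2+\beta}.$$
Multiply both functions of each triple by each component $\sigma_i$. From $\mathcal D(\sigma_i\varphi)=\sigma_i\mathcal D\varphi+\varphi V\sigma_i$ and the antisymmetry of $T$ we obtain
$$\sum_i\sum\big\langle\mathcal D(\sigma_i\varphi),T\mathcal D(\sigma_i\psi)\big\rangle=\theta Q+\langle V\theta,W\rangle.\tag{9}$$

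Let $J'$ be a compact neighbourhood of $J$ on which $Q\ge3/4$. Since $V|y|^2=2y+O_2$, (8) gives on $J'$
$$\langle V\beta,W\rangle\ge-c\eta|s-s_0||y|-c|s-s_0|^3\ge-c\sqrt\eta\,\beta-c|s-s_0|^3,$$
with $c$ independent of $\eta$. Fix $\eta$ small. Then $\langle V\beta,W\rangle\ge-\beta/2$ for $s$ in a neighbourhood of $s_0$ which does not depend on $\delta$.

As $V\theta=\delta^2(\delta^2+\beta)^{-2}V\beta$, the right-hand side of (9) is at least $\theta/4$ there. On the rest of $J'$ we have $\theta\to1$ and $V\theta\to0$ uniformly as $\delta\to0$. For small $\delta$, therefore,
$$\theta Q+\langle V\theta,W\rangle\ge\theta/4\ge c'|s-s_0|^2\quad\text{on }J'.\tag{10}$$
The functions $\sigma_i\varphi$ and $\sigma_i\psi$ vanish at $s_0$ together with their first derivatives. So their rows vanish at $\xi_0$. If these functions belong to the family, (9) is a null form evaluated at $\Phi(\xi)-\Phi(\xi_0)$.

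Include also the functions $\zeta_i^l$. For fixed $l$, the square matrix $X^l=(\mathcal D_j\zeta^l_i)$ equals $H^l$ plus a smooth function of $s$. The null form $q_*(X)=\operatorname{tr}(X^2)-(\operatorname{tr}X)^2$ equals $|X|^2$ on symmetric trace-free matrices. Hence on $J'$
$$\sum_lq_*\big(X^l(\xi)-X^l(\xi_0)\big)\ge\tfrac12|H-H_0|^2-c|s-s_0|^2.$$
Adding a large multiple of (9) and rescaling, we get (R1) at $\xi_0$.

3) *One family for all points.* The null form $q$ just obtained is positive definite on the image of $D\Phi(\xi_0)$, and $D\Phi(\xi_0)$ is injective. Thus $q(\Phi(\xi)-\Phi(\xi_1))\ge c|\xi-\xi_1|^2$ for $\xi,\xi_1$ in a small neighbourhood of $\xi_0$. For $\xi\in J$ outside that neighbourhood, the left-hand side stays above a positive constant when $\xi_1$ is close to $\xi_0$. A multiple of $q$ therefore gives (R1) at all points of $J$ near $\xi_0$. By compactness, one finite family gives a mapping $\Phi^0$ which satisfies (R1) on all of $J$.

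4) *Balanced measures.* For a probability measure $\nu$ on $J$ put $\mathcal T\varphi=\int\mathcal D\varphi\,d\nu$. This is an $\mathbb R^n$-valued distribution of order at most one on $S$, supported in the projection of $J$. Suppose that
$$\int\mathcal D\varphi\wedge\mathcal D\psi\,d\nu=\mathcal T\varphi\wedge\mathcal T\psi\qquad\forall\varphi,\psi\in C^\infty(S).\tag{11}$$
We show that $\nu$ is a Dirac measure. By (11), $\mathcal T\varphi$ and $\mathcal T\psi$ are parallel whenever $\varphi$ and $\psi$ have disjoint supports.

Assume that $\operatorname{supp}\mathcal T$ contains two points. Choose $\varphi_1,\varphi_2$ with small disjoint supports near them and $\mathcal T\varphi_i\ne0$. These two vectors span the same line. Every function with sufficiently small support has support disjoint from that of $\varphi_1$ or of $\varphi_2$. By a partition of unity, all values of $\mathcal T$ lie on that line. Then (11) gives $\int Q\,d\nu=0$, contradicting (8).

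Hence $\operatorname{supp}\mathcal T\subset\{s_0\}$ for some $s_0$ in the projection of $J$. Having order at most one, $\mathcal T$ annihilates the functions $\sigma_i\varphi$ and $\sigma_i\psi$ of step 2. By (11), the integral of (9) vanishes. By (10), $s=s_0$ holds $\nu$-a.e. Applying (11) to $q_*$ now shows that $H$ has variance zero. So $\nu$ is a Dirac measure.

Let $U$ be given by Lemma 3.1 for $\Phi^0$. The probability measures on $J$ with $\int\Phi^0d\nu\notin U$ form a weak\* compact set containing no Dirac measure. Each of them violates (11) for some pair $\varphi,\psi$, and this is an open condition. So finitely many pairs suffice for all of them. Add these functions to the family. A measure which is balanced for the resulting $\Phi$ has $\int\Phi^0d\nu\in U$, and is therefore a Dirac measure. This is (R2). □

We can now prove the main result.

*Theorem 3.1: For each $n\ge2$ and $C>0$ there are $m\in\mathbb N$ and a regular integrand $F$ on $\mathbb R^{m\times n}$ with the following property. For every Hardy set $E\subset\mathbb R^n$ with constant $C$ and every 1-Lipschitz function $f:E\to\mathbb R$ there is a minimizer $u$ such that*

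1. *$u$ is smooth on $\mathbb R^n\setminus E$ and is not differentiable at any point of $E$, so that its singular set is exactly $E$;*
2. *$u=(f,0,\dots,0)$ on $E$, and $c(n)d\le u_2\le d$.*

*Proof:* Take $\rho$ from Lemma 3.2 and extend it by 0 on $E$. Fix an even mollifier $\eta$ supported in the unit ball. Fix $\delta=\delta(n)\le1/2$ with $\delta|\nabla\rho|\le1/2$. For $|v|\le1$, the mapping $\Psi_v(x)=x+\delta\rho(x)v$ is a diffeomorphism of $\Omega$.

1) *The field $b$.* By (1) and the Hahn–Banach theorem, there is a measurable field $X_0$ with $|X_0|\le Cd$ and $\operatorname{div}X_0=1$ in the sense of distributions on $\Omega$. Put
$$X=\int\operatorname{adj}(D\Psi_v)\,(X_0\circ\Psi_v)\,\eta(v)\,dv.$$
Piola's identity gives
$$\operatorname{div}X=\int\big(1+\delta\langle v,\nabla\rho\rangle\big)\eta(v)\,dv=1.$$
Taking $\Psi_v(x)$ as the variable of integration shows that $X$ has weight 1. Hence $b_0=2X/\rho$ and $h=b_0-\rho^2\Delta b_0$ have weight 0.

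Apply Lemma 3.3 to each component of $h$, and collect the results in vectors $\psi$ and $\Pi$. Fact 4, with the barriers $b_0\pm2\varepsilon$ in each component, gives a solution of
$$\rho^2\Delta b=b-\Pi(g,\psi)$$
with $|b_i-b_{0,i}|\le2\varepsilon$. It has weight 0. Moreover $\rho^2|\Delta(b_i-b_{0,i})|\le4\varepsilon$, so the interior gradient estimate gives $\rho|D(b-b_0)|\le c(n)\varepsilon$. Since $\operatorname{div}(\rho b_0)=2$, we obtain $\operatorname{div}(\rho b)\ge1$ for small $\varepsilon=\varepsilon(n)$.

2) *The extension of $f$.* Extend $f$ to a 1-Lipschitz function on $\mathbb R^n$, and put $\tilde f=\int(f\circ\Psi_v)\,\eta(v)\,dv$. Then $|\tilde f-f|\le\rho$, and $\nabla\tilde f$ has weight 0. Consider the operator
$$\mathcal L=\rho\Delta-(n+1)\langle\nabla\rho,\nabla\rangle .$$
By (3), $\mathcal L\rho=-2$, while $|\mathcal L\tilde f|\le2c$ for some $c=c(n)$. Fact 4, with the barriers $\tilde f\pm c\rho$, gives a solution of $\mathcal Lw=0$ with $|w-f|\le(c+1)\rho$. Interior estimates for $w-f(x_0)$ around each point $x_0$ show that $\nabla w$ has weight 0. By fact 3, $w$ extends to a Lipschitz function which equals $f$ on $E$.

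3) *The configuration.* Put $z=(a,b,\nabla w,\psi)$ with $a=\nabla\rho$. Differentiating (3) and $\mathcal Lw=0$ gives
$$\rho^2\Delta a_j=2(n+1)\langle a,\rho\,\partial_ja\rangle-a_j\big((n+1)|a|^2-2\big),$$
$$\rho^2\Delta\partial_jw=(n+1)\big(\rho\,\partial_j\langle a,\nabla w\rangle-a_j\langle a,\nabla w\rangle\big).$$
Together with the equations for $b$ and $\psi$, this shows that (7) holds with $k$, $R$ and $N$ depending only on $n$ and $C$.

Apply Lemma 3.4, and add $w$ to the resulting mapping as its first component, with $\rho$ as the second. The new row $\nabla w$ is one of the variables on $P$, so the pair remains rigid by fact 2. Since $E$ is a null set, Lemma 3.1 and fact 1 finish the proof. □

*Corollary 3.1:*

1. *For each $n\ge2$ there is one regular integrand for which every nonempty closed subset of $\mathbb R^{n-1}\times\{0\}$ is the singular set of a minimizer, and every 1-Lipschitz function on this hyperplane is the restriction of the first component of a minimizer.*
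2. *Every finite union of Hardy sets is the singular set of a minimizer of some regular integrand.*

*Proof:* For 1., use Example 2.1 with $\kappa=1$. For 2., take the product of the rigid pairs from the last proof. □

The next theorem shows that the Hardy inequality cannot be weakened in Theorem 3.1.

*Theorem 3.2: A nonempty closed null set $E\subset\mathbb R^n$, $n\ge2$, is a Hardy set if and only if some regular integrand has a minimizer $u$ with $cd\le|u|\le c'd$ for some $c,c'>0$.*

*Proof:* For a Hardy set apply Theorem 3.1 with $f=0$.

Conversely, let $u$ be such a minimizer. Subtracting an affine function from $F$ does not change the minimizers, so assume $F(0)=0$ and $DF(0)=0$. Polyconvexity then gives $\int F(Dv)\ge\varepsilon\int|Dv|^2$ for compactly supported Lipschitz $v$.

Take a Whitney decomposition of $\Omega$ with its partition of unity [15]. Let $\mathcal G$ be a finite set of cubes, and let $\partial\mathcal G$ consist of those cubes of $\mathcal G$ which touch a cube outside $\mathcal G$. Write $|\cdot|$ for total volume. Let $\chi$ be the sum of the partition functions belonging to $\mathcal G$. Comparing $u$ with $(1-\chi)u$ gives
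$$\varepsilon\int|D(\chi u)|^2\le\int\Big(F(D(\chi u))+F(D((1-\chi)u))-F(Du)\Big).$$
The last integrand is bounded independently of $\mathcal G$, because $|u||\nabla\chi|$ is. It vanishes outside the cubes which belong to or touch $\partial\mathcal G$. Hence
$$\int_{\{\chi=1\}}|Du|^2\le c_1|\partial\mathcal G|.\tag{12}$$

Let $x$ be the centre of a cube $Q$ and let $e$ be a nearest point of $E$. Put $x'=e+\tau(x-e)$ with $\tau=c/(2c')$. Then $|u(x)-u(x')|\ge cd(x)/2$. As $u$ is Lipschitz, half of this increment persists on all parallel segments in a tube around $[x',x]$ whose radius is a small fixed multiple of $d(x)$. So the integral of $|Du|^2$ over the tube is at least $c_2|Q|$.

The tube meets only cubes within a fixed number $j$ of neighbour steps from $Q$, and the tubes have bounded overlap. By (12), the cubes of $\mathcal G$ which are more than $j+1$ steps from $\partial\mathcal G$ have total volume $O(|\partial\mathcal G|)$. The same is clear for the remaining cubes of $\mathcal G$. Thus $|\mathcal G|\le c_3|\partial\mathcal G|$.

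For $\varphi\in C_c^\infty(\Omega)$ let $m_Q$ be the mean of $|\varphi|$ over $Q$. Apply the last inequality to $\{Q\mid m_Q>t\}$ and integrate over $t>0$. Summing over pairs of touching cubes, we get
$$\int|\varphi|=\sum_Q|Q|\,m_Q\le c_3\sum_{Q,Q'}|Q|\,|m_Q-m_{Q'}|\le c_4\int d\,|\nabla\varphi|,$$
where the last step is Poincaré's inequality. □

By Corollary 3.1, the approximate subdifferentials of all 1-Lipschitz functions occur for restrictions of minimizers to a hyperplane. Up to homeomorphy, the restriction is not needed.

*Theorem 3.3: For every nonempty compact set $K\subset\mathbb R^p$, $p\ge2$, there are a regular integrand and a minimizer $u:\mathbb R^{p+2}\to\mathbb R^m$ such that $\partial_au_1(0)$ is homeomorphic to $K$.*

*Proof:* Put $n=p+2$ and $r=|x|$.

1) *Admissible components.* For $E=\{0\}$ take $\rho=r$ and $a=b=x/r$. Let $z$ contain in addition $x/\sqrt{1+r^2}$ and the real and imaginary parts of $e^{i\alpha_l\log r}$, $l=1,\dots,n$, for a fixed $\alpha\in\mathbb R^n$. Then $\rho Dz$ is a smooth function of $z$, so this is a configuration for suitable $N$ and $R$.

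For a Lipschitz graph $E$, take the configuration from the proof of Theorem 3.1. Add to $z$ a component equal to $+1$ on one side of the graph and $-1$ on the other. It is bounded and harmonic, so (7) is preserved.

Form the product of the rigid pairs of these configurations, for $\{0\}$ and for finitely many graphs. By fact 2 and Lemma 3.1, a Lipschitz function $f$ is a component of a minimizer whenever the following holds:

(∗) Almost everywhere, $\nabla f$ is the gradient of one of finitely many functions $r\varphi(z)$, with $\varphi$ smooth and $z$ belonging to $E=\{0\}$. Which one it is depends only on the sides of the graphs on which $x$ lies.

If $K$ is finite, take $f=\min_i\langle v_i,\cdot\rangle$ with one unit vector $v_i$ for each point of $K$, all distinct. It satisfies (∗), and $\partial_af(0)=\{v_i\}$. From now on let $K$ be infinite.

2) *Construction of $f$.* Let $\Delta=\operatorname{co}\{e_1,\dots,e_n\}$. Let $Q$ be an $(n-1)$-dimensional parallelepiped in the relative interior of $\Delta$, centred at the barycentre. The set
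$$\Sigma=\bigcup_j\operatorname{co}(\{e_j\}\cup Q)$$
is star-shaped about the barycentre, with a positive continuous radial function. So its relative boundary is a $p$-sphere, and it contains all $e_j$. Homeomorphisms of this sphere act transitively on $n$-tuples of distinct points. Hence $K$ has a homeomorphic copy $K'\subset\Sigma$ which contains all $e_j$.

Choose $\alpha$ small, with rationally independent coordinates. Let $(\tau(r),t(r))$ be the image of $(\cos(\alpha_l\log r))_l$ under an affine bijection $[-1,1]^n\to[0,1]\times Q$, with $\tau$ depending only on the first coordinate. The values for $r<r_0$ are dense in $[0,1]\times Q$, for every $r_0>0$. Put $\kappa_j=(1-\tau)e_j+\tau t$.

Choose $r_k\downarrow0$ and indices $j_k$ such that $\tau(r_k)>0$ and the set of cluster points of $\kappa_{j_k}(r_k)$ is $K'$. Choose disjoint compact intervals $I_k\subset(0,1)$ around $r_k$, accumulating only at 0, on which $\tau>0$ and $\kappa_{j_k}$ oscillates by less than $1/k$.

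Let $h_j\ge0$ be a sum of smooth bumps, one supported in each $I_k$ with $j_k=j$ and positive at $r_k$. Take the heights so small that $|h_j'|+h_j/r$ is uniformly small and tends to 0 with $r$, and that $h_j(|x|)/|x|$ is smooth on $\mathbb R^n$. Define
$$\mu=\min_ix_i,\qquad\gamma_j=\langle t(r),x\rangle-x_j-h_j(r),$$
$$\varphi_j=x_j+\tau(r)\gamma_j=\langle\kappa_j(r),x\rangle-\tau(r)h_j(r),\qquad f=\min\{\mu,\varphi_1,\dots,\varphi_n\}.$$

Since $\kappa_j\in\Delta$, we have $\varphi_j\ge\mu$ wherever $h_j=0$. So $f=\min\{\mu,\varphi_{j_k}\}$ for $r$ in a neighbourhood of $I_k$, and $f=\mu$ near all other points $x\ne0$. Also, $\tau>0$ almost everywhere. Hence the active function is determined a.e. by the signs of $\gamma_j$, $\varphi_j-x_i$ and $x_i-x_j$, for $i\ne j$.

These functions are Lipschitz. The coordinates of $t$ are bounded away from 0, and $\alpha$ and the $h_j$ are small. Therefore $\partial_i\gamma_j$ and $\partial_j(\varphi_j-x_i)$ are bounded below by a positive constant for $i\ne j$. So all the zero sets are Lipschitz graphs, and $f$ satisfies (∗).

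3) *The subdifferential.* Since $f\le\mu$ and $f(0)=\mu(0)$, we have $\partial^-f(0)\subset\partial^-\mu(0)=\varnothing$. At $x\ne0$, an element of $\partial^-f(x)$ is the gradient of an active function. This is either some $e_i\in K'$, or $\nabla\varphi_j(x)$ with $r\in I_k$, $j=j_k$ and $\varphi_j(x)\le\mu(x)$.

In the second case, $\tau>0$ yields $\langle t,x\rangle-\mu\le h_j(r)$. Hence $\max_ix_i-\mu=o(r)$. The coordinates of $\kappa_j'(r)$ are $O(1/r)$ and have sum zero. Thus
$$\nabla\varphi_j(x)=\kappa_j(r)+\big(\langle\kappa_j'(r),x\rangle-(\tau h_j)'(r)\big)\frac xr=\kappa_j(r_k)+o(1).$$
This proves $\partial_af(0)\subset K'$.

Conversely, $\varphi_{j_k}<\mu$ at the point $r_k(1,\dots,1)/\sqrt n$. Near this point $f=\varphi_{j_k}$, and the same formula for the gradient applies. So $K'\subset\partial_af(0)$. □

## 4 Conclusions

Smoothness and strong polyconvexity of the integrand impose no topological restriction on the approximate subdifferentials of components of minimizers. On a Hardy set, a component of a minimizer need have no regularity beyond the Lipschitz condition, even when the integrand is fixed in advance.

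Theorem 3.2 characterizes the zero sets of minimizers comparable to the distance function. It does not characterize all singular sets. A sphere, for example, is not a Hardy set, but it is a singular set by Corollary 3.1, being a finite union of closed pieces of Lipschitz graphs. We do not know whether the uniform porosity established in [11] is sufficient in general. Nor do we know whether one integrand can serve in Theorem 3.3 for all compact subsets of $\mathbb R^p$.
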